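# Coresets for Multiclass Classification – Nearly Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many examples are needed to approximate the training loss of a linear classifier with $K$ classes and $d$ features. For cross-entropy, the multiclass hinge loss and related losses, sampling $\tilde O(\mu Kd/\epsilon^2)$ examples preserves the loss of every classifier to relative error $\epsilon$. Here $\mu$ is the largest factor by which a classifier does better on the true labels than on random ones. Under label smoothing at rate $\alpha$, every dataset has $\mu\le 1/\alpha$. The sampling distribution depends only on the features. We prove two nearly matching lower bounds: any summary of the loss needs $\tilde\Omega(\mu Kd/\epsilon^2)$ bits, and any adaptive algorithm that approximately minimizes cross-entropy needs $\tilde\Omega(\mu Kd/\epsilon^2)$ labels. We also give coresets for conditional random fields and structured SVMs whose size is nearly linear in the number of parameters.

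## 1 Introduction

A coreset replaces a large training set by a small weighted subset with nearly the same objective. For linear classification with two classes, coresets of size nearly linear in the dimension are known [MMR21, MO24]. However, the most widely used linear classifier is the softmax layer, which often has thousands of classes. To our knowledge, no comparable guarantee is known for it.

We consider a data matrix $X\in\mathbb R^{n\times d}$ with rows $x_i$, and labels $y_i$ in the probability simplex $\Delta_K$. An ordinary (hard) label is a standard basis vector. A classifier is a matrix $W\in\mathbb R^{K\times d}$ with rows $w_k$. It gives example $i$ the score vector $z_i=Wx_i$, and its loss is
$$L(W)=\sum_{i=1}^n L_i(W),\qquad L_i(W)=\mathbb E_{k\sim y_i}\,\ell(z_i,k).$$
The main example is *cross-entropy*, $\ell(z,k)=\ln\sum_j e^{z_j}-z_k$. An *$\epsilon$-coreset* consists of indices $i_1,\dots,i_m$ and weights $\omega_1,\dots,\omega_m$ such that
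$$\Big|\sum_{j=1}^m\omega_jL_{i_j}(W)-L(W)\Big|\le\epsilon\cdot L(W)\quad\text{for all }W.\tag{1}$$

Already for $K=2$, some datasets have no small coreset. Munteanu, Schwiegelshohn, Sohler and Woodruff [MSSW18] therefore parameterize the problem by a measure $\mu_y(X)$ of how nearly separable the data is. We use the following extension of their measure, where $\bar z$ denotes the mean entry of $z$.

**Definition 1 (Multiclass Complexity Measure).** Let
$$H(W)=\sum_i\big(\max z_i-\langle y_i,z_i\rangle\big),\qquad U(W)=\sum_i\big(\max z_i-\bar z_i\big).$$
The complexity of the dataset is the least $\mu\ge1$ such that $U(W)\le\mu H(W)$ for all $W$.

Thus $H$ is the perceptron loss on the true labels, and $U$ is the expected perceptron loss on uniformly random labels. For $K=2$ we have $\mu=(1+\mu_y(X))/2$. Since $U-H$ is linear in $W$, $\mu$ can be computed by a linear program, as in the binary case [DDK24].

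### 1.1 Our Results

Theorem 10 shows that $\tilde O(\mu Kd/\epsilon^2)$ samples, drawn from a mixture of the $\ell_1$ Lewis weights of $X$ and the uniform distribution, satisfy (1). This holds for cross-entropy, the Crammer–Singer hinge loss, sparsemax and other "softmax-like" losses. The sample size is independent of $n$, and the distribution is independent of the labels, the loss and $K$. For label-smoothed training, the result needs no assumption on the data (Corollary 11).

The bound is nearly optimal in all four parameters at once, provided $d$ is at least polylogarithmic in the other three. Theorem 14 shows this for coresets and for arbitrary data structures that answer all queries. Theorem 16 shows it for the number of labels read by an adaptive learner, when $K$ is a power of two, $\mu\ge8$ and $\epsilon$ is at most inverse polylogarithmic. Section 5 extends the upper bound to structured prediction. Table 1 summarizes the results.

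| Size | Model | Type | Ref. |
|---|---|---|---|
| $\tilde O(\mu Kd/\epsilon^2)$ | $K$ classes | coreset, labels | **Thm. 10** |
| $\tilde\Omega(\mu Kd/\epsilon^2)$ | $K$ classes | coreset, bits, labels | **Thms. 14, 16** |
| $\tilde O(\mu(Kd+K^2)/\epsilon^2)$ | sequence labeling | coreset | **Thm. 12** |
| $\tilde O(\nu D/\epsilon^2)$ | any output space, $D$ parameters | coreset | **Thm. 13** |
| $\tilde O(\mu^3d^3/\epsilon^4)$ | 2 classes | coreset | [MSSW18] |
| $\tilde O(\mu^2d/\epsilon^2)$ | 2 classes | coreset | [MMR21] |
| $\tilde O(\mu d/\epsilon^2)$ | 2 classes | coreset | [MO24] |
| $\tilde\Omega(\mu d+d/\epsilon^2)$ | 2 classes | bits | [DDK24] |

*Table 1: Our bounds and earlier ones. Tildes suppress logarithmic factors. The parameter $\nu\ge\mu$ is defined in Section 5.2.*

**Theoretical Approach.** After the rows of $W$ are centered, Definition 1 gives $\sum_k\|Xw_k\|_1\le2K\mu L(W)$. The binary argument of [MMR21] bounds the sampling error by a small multiple of such an $\ell_1$ norm. Here the multiple would have to be about $\epsilon/(K\mu)$, which makes the sample size quadratic in $K$ and $\mu$.

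We use a different property of Lewis weights. The logarithm of the number of points needed to cover $\{w:\|Xw\|_1\le r\}$ in a weighted $\ell_\infty$ norm is *linear* in $r$. The costs of covering the $K$ classes therefore add up to a multiple of $\sum_k\|Xw_k\|_1$, however unevenly this sum is divided among them (Theorem 6). Softmax-like losses are nonnegative and Lipschitz in the $\ell_\infty$ norm of the scores. Chaining then turns this covering bound into a sample size linear in $K\mu$.

### 1.2 Related Work

The closest results are the binary coresets in Table 1. Our sampling distribution is the one used by Mai, Musco and Rao [MMR21]. Our Lemma 9 extends the comparison between the loss and an $\ell_1$ norm used there and in [MSSW18]. Munteanu and Omlor [MO24] obtained linear dependence on both $\mu$ and $d$ for binary logistic regression. The general sensitivity framework [FL11] pays the product of the total sensitivity and a combinatorial dimension, which here is at least quadratic in $Kd$.

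**Sparsifying Sums of Norms.** The covering estimate for a single class goes back to Bourgain, Lindenstrauss and Milman [BLM89]. We prove it by iterated covering, as in Jambulapati, Lee, Liu and Sidford [JLLS24]. Dividing a covering budget among blocks is in the spirit of Schütt's entropy bounds [Sch84].

Jambulapati et al. also sparsify arbitrary sums of seminorms [JLLS23]. We use their form of the chaining argument in Theorem 5, and their weights in Theorem 13. Classification losses are not symmetric. Comparing them with the seminorm $\max z-\min z$ loses a factor of at least $K$ whenever the model has an intercept, so this route alone gives a multiclass bound of at least $K^2d/\epsilon^2$ (see Section 5.2).

**Lower Bounds.** For two classes, Dexter, Drineas and Khanna [DDK24] prove space lower bounds of $\tilde\Omega(\mu d)$ and $\tilde\Omega(d/\epsilon^2)$. For summaries that answer all queries, Theorem 14 improves these to $\tilde\Omega(\mu d/\epsilon^2)$. Its hypercube gadget follows Li, Wang and Woodruff [LWW20]. Theorem 16 uses points at two scales to make the logistic loss nearly linear around its minimizer, an idea of Hazan, Koren and Levy [HKL14].

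**Other Related Work.** Subsampling and active learning for softmax regression have been studied under statistical models, with guarantees on asymptotic variance or excess risk [YW19, HTYZ20, CB23]. These works do not give (1). Lipschitz continuity in $\ell_\infty$ is also used in generalization bounds for multiclass learning [LDZK19, FR19].

## 2 Preliminaries

**Notation.** We write $c$ and $C$ for positive universal constants, which may change between statements. The uniform distribution on the classes is $u$. We let $\operatorname{range}(z)=\max z-\min z$, so $\operatorname{range}(z)\le2\|z\|_\infty$. Throughout, $\epsilon,\delta\in(0,1/2]$. In the upper bounds, $\mu$ may be any finite upper bound on the complexity.

Let $p_1,\dots,p_n\ge0$ have integer sum $m\ge3$. *Sampling according to $p$* means drawing $i_1,\dots,i_m$ independently, each equal to $i$ with probability $p_i/m$, and setting $\omega_j=1/p_{i_j}$.

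**Basic sampling results.** We need one definition and two standard estimates.

**Definition 2 ($\ell_1$ Lewis Weights, see [CP15]).** The Lewis weights of $X$ are the unique numbers $\tau_i$, zero on zero rows and positive on the others, such that $\tau_i^2=x_i^TM^+x_i$, where $M=\sum_{j:x_j\ne0}x_jx_j^T/\tau_j$.

The weights sum to the rank of $X$. Constant-factor approximations can be computed in time $\tilde O(\operatorname{nnz}(X)+\operatorname{poly}(d))$ [CP15].

**Theorem 3 (Covering and Chaining).**

(a) *(Dual Sudakov inequality, [LT91, (3.15)].)* Let $\|\cdot\|_*$ be a norm on $\mathbb R^d$ and $G$ a standard Gaussian vector. A Euclidean ball of radius $R$ can be covered by at most $\exp\big(cR^2(\mathbb E\|G\|_*)^2/\eta^2\big)$ balls of radius $\eta$ in $\|\cdot\|_*$.

(b) *(Truncated Dudley bound [SST10], with Rademacher concentration [LT91, Thm. 4.7].)* Let $V\subseteq\mathbb R^m$ satisfy $\|v\|_2\le R$ for all $v\in V$. Let $\mathcal N(V,\eta)$ be its Euclidean covering number, and let $\xi$ be uniform in $\{-1,1\}^m$. For $q\ge1$,
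$$\Big(\mathbb E\sup_{v\in V}|\langle\xi,v\rangle|^q\Big)^{1/q}\le c\Big(R\sqrt q+\int_{R/\sqrt m}^R\sqrt{\ln\mathcal N(V,\eta)}\,d\eta\Big).$$

If $L(W)=0$, every $L_i(W)$ vanishes and (1) is automatic. Otherwise, call $f=(L_i(W)/L(W))_{i\le n}$ the *loss profile* of $W$. It lies in $\Delta_n$. Each of our upper bounds verifies the following property for the set of loss profiles.

**Definition 4 (Linear Entropy).** Fix $m$. A set $\mathcal F\subseteq\Delta_n$ has *linear entropy with envelope $\sigma\in\mathbb R^n$ and rate $h\ge1$* if:

1. $f_i\le\sigma_i$ for all $f\in\mathcal F$ and all $i$.
2. For each $S\subseteq[n]$ with $|S|\le m$ and each $t\in(0,1]$, $\mathcal F$ is a union of at most $e^{h/t}$ parts, such that any $f,f'$ in one part satisfy $|f_i-f_i'|\le t\sigma_i$ for all $i\in S$.

**Theorem 5 (Sampling under Linear Entropy).** Let $\mathcal F$ be as in Definition 4, and let $p_i\ge c\,\sigma_i(h\ln^2m+\ln(1/\delta))/\epsilon^2$ for all $i$. If we sample according to $p$, then with probability at least $1-\delta$,
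$$Z:=\sup_{f\in\mathcal F}\Big|\sum_{j=1}^m f_{i_j}/p_{i_j}-1\Big|\le\epsilon.$$

*Proof.* We use the self-bounding argument of Rudelson [Rud99], as in [JLLS23]. Write the hypothesis as $p_i\ge s\sigma_i$, and let $q=1+\ln(1/\delta)$. Let $V$ be the set of vectors $(f_{i_j}/p_{i_j})_{j\le m}$ with $f\in\mathcal F$. Symmetrization gives
$$\|Z\|_{L_q}\le2\Big\|\sup_{v\in V}|\langle\xi,v\rangle|\Big\|_{L_q}.$$

Fix the sample and put $R=\sqrt{2(1+Z)/s}$. Every $v\in V$ has $\|v\|_1\le1+Z$ and $\|v\|_\infty\le1/s$, so $\|v\|_2\le R$. Apply Definition 4 with $S$ the set of sampled indices. Two vectors from the same part satisfy
$$\|v-v'\|_2^2\le\|v-v'\|_\infty\|v-v'\|_1\le tR^2.$$
Hence $\ln\mathcal N(V,\eta)\le hR^2/\eta^2$ for $\eta\le R$. By Theorem 3(b), the conditional $L_q$ norm of the supremum is $O\big(R(\sqrt q+\sqrt h\ln m)\big)$.

Now average over the sample. If the constant in $s$ is large enough, we get
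$$\|Z\|_{L_q}\le\frac{\epsilon}{2e}\big\|\sqrt{1+Z}\big\|_{L_q}\le\frac{\epsilon}{2e}\big(1+\|Z\|_{L_q}\big).$$
Since $Z$ is bounded, this rearranges to $\|Z\|_{L_q}\le\epsilon/e$. Markov's inequality gives $\Pr[Z>\epsilon]\le e^{-q}\le\delta$. ∎

## 3 Warm Up: Coresets for the Multiclass Perceptron Loss

We first treat $L=H$, which is positively homogeneous. The main step is a covering bound for $K$ linear functions that share one $\ell_1$ budget. Its dependence on $K$ is only logarithmic.

**Theorem 6 (Covering with a Shared Budget).** For $K\ge1$, let $\mathcal B=\{W\in\mathbb R^{K\times d}:\sum_k\|Xw_k\|_1\le1\}$. Then $\|Wx_i\|_\infty\le\tau_i$ for all $W\in\mathcal B$ and all $i$. Moreover, for every set $S$ of at most $m$ rows and every $t\in(0,1]$, $\mathcal B$ is a union of at most $\exp(c\ln(2Kdm)/t)$ parts, such that any $W,W'$ in one part satisfy
$$\|(W-W')x_i\|_\infty\le t\tau_i\quad\text{for all }i\in S.$$

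**Corollary 7 (Perceptron Loss – Relative Error Coreset).** Suppose that for all $i$,
$$p_i\ge c\,\mu K\tau_i\big(\ln^3(Kdm)+\ln(1/\delta)\big)/\epsilon^2.$$
Then sampling according to $p$ gives an $\epsilon$-coreset for $H$ with probability at least $1-\delta$.

*Proof of Corollary 7.* Adding one vector to all rows of $W$ does not change the loss profile, and neither does positive scaling. So assume that $\sum_kw_k=0$ and $H(W)=1$. A vector $z\in\mathbb R^K$ with mean zero has $\|z\|_1=2\sum_k\max(z_k,0)\le2K\max z$. Summing over the examples,
$$\sum_k\|Xw_k\|_1\le2K\cdot U(W).\tag{2}$$
Thus $W\in2K\mu\mathcal B$. Each term of $H$ vanishes at $z_i=0$ and is $2$-Lipschitz with respect to $\|z_i\|_\infty$. By Theorem 6, the loss profiles have linear entropy with envelope $4K\mu\tau_i$ and rate $O(\ln(Kdm))$. Theorem 5 finishes the proof. ∎

*Proof of Theorem 6.* Discard zero rows and restrict to the row space, so that $M$ is invertible. The vectors $\hat x_i=M^{-1/2}x_i/\tau_i$ have unit length and satisfy $\sum_i\tau_i\hat x_i\hat x_i^T=I$. For $g=M^{1/2}w$ we have $\langle x_i,w\rangle=\tau_i\langle\hat x_i,g\rangle$. Define
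$$\|g\|_{(q)}=\Big(\sum_i\tau_i|\langle\hat x_i,g\rangle|^q\Big)^{1/q},$$
so that $\|g\|_{(1)}=\|Xw\|_1$ and $\|g\|_{(2)}=\|g\|_2$. Since $|\langle\hat x_i,g\rangle|\le\|g\|_2$, we have $\|g\|_2^2\le\|g\|_2\|g\|_{(1)}$, and $\|g\|_{(q)}^q\le\|g\|_2^{q}$ for $q\ge2$. Therefore
$$\|g\|_{(q)}\le\|g\|_2\le\|g\|_{(1)}\quad\text{for }q\ge2.\tag{3}$$
In particular $|\langle x_i,w\rangle|\le\tau_i\|Xw\|_1$, which proves the first claim.

**One Class.** Let $q=2+\ln d$ and
$$\|g\|_*=\max\Big(\|g\|_{(q)},\ \max_{i\in S}|\langle\hat x_i,g\rangle|\Big).$$
For a standard Gaussian vector $G$,
$$\mathbb E\|G\|_*\le d^{1/q}\sqrt q+\sqrt{2\ln(2m)}=O\big(\sqrt{\ln(2dm)}\big).$$
With $\lambda=1/(q-1)$, Hölder's inequality and (3) give
$$\|g\|_2^2\le\|g\|_{(1)}^{1-\lambda}\|g\|_{(q)}^{1+\lambda}\le\|g\|_{(1)}\|g\|_*.\tag{4}$$

The set $\{g:\|g\|_{(1)}\le1\}$ has $*$-diameter at most $2$. By (4), any subset of it with $*$-diameter at most $\eta$ has Euclidean diameter at most $\sqrt{2\eta}$. Theorem 3(a), with balls of radius $\eta/4$, splits such a subset into at most $\exp(c\ln(2dm)/\eta)$ parts of $*$-diameter at most $\eta/2$.

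Apply this step for $\eta=2,1,\frac12,\dots$ as long as $\eta>t$. The values of $1/\eta$ sum to less than $2/t$. So $\{w:\|Xw\|_1\le1\}$ is a union of at most $e^{h_0/t}$ parts, where $h_0=O(\ln(2dm))$, and within each part $|\langle x_i,w-w'\rangle|\le t\tau_i$ for all $i\in S$.

**Many Classes.** Give $W\in\mathcal B$ the *type* $(n_1,\dots,n_K)$, where $n_k=\lfloor2\|Xw_k\|_1/t\rfloor$. Since $\sum_kn_k\le2/t$, there are at most $(K+1)^{2/t}$ types. Fix one type and consider each class.

- If $n_k=0$, then $\|Xw_k\|_1<t/2$. Any two matrices of this type already satisfy $|\langle x_i,w_k-w_k'\rangle|\le t\tau_i$.
- If $n_k\ge1$, then $\|Xw_k\|_1\le(n_k+1)t/2\le n_kt$. Apply the one-class bound to $w_k/(n_kt)$ at accuracy $1/n_k$. This gives at most $e^{h_0n_k}$ parts, within which $|\langle x_i,w_k-w_k'\rangle|\le t\tau_i$ for $i\in S$.

Taking products over $k$ and a union over types gives at most $(K+1)^{2/t}e^{2h_0/t}$ parts. ∎

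## 4 Extension to Softmax-Like Loss Functions

Cross-entropy is not homogeneous, so we cannot rescale $W$ freely. We restore homogeneity by adding one scalar parameter. This works for the following family, which is modeled on the Fenchel–Young losses of [BMN20].

**Definition 8 (Softmax-Like Loss).** A loss is *softmax-like with scale $\kappa\ge0$* if
$$\ell(z,k)=\sup_{\pi\in\Delta_K}\big\{\langle\pi,z\rangle-z_k+\psi(\pi,k)\big\},$$
where $0\le\psi\le\kappa$ and $\psi(u,k)\ge\kappa/2$ for every $k$.

Taking $\psi$ to be the entropy of $\pi$ gives cross-entropy, with $\kappa=\ln K$. The choice $\psi=1-\pi_k$ gives the Crammer–Singer loss $\max_j(\mathbf 1[j\ne k]+z_j-z_k)$, with $\kappa=1$. The choice $\psi=(1-\|\pi\|_2^2)/2$ gives sparsemax, with $\kappa=1/2$. The choice $\psi=0$ gives the perceptron loss.

For use in Section 5, the next lemma allows each example its own set of classes and its own softmax-like loss, with function $\psi_i$ and scale $\kappa_i$. Define
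$$g_i(z,a)=\mathbb E_{k\sim y_i}\sup_\pi\big\{\langle\pi,z\rangle-z_k+a\,\psi_i(\pi,k)\big\}.$$
The loss profile of $W$ then has entries $g_i\big(z_i/L(W),\,1/L(W)\big)$.

**Lemma 9.** For every $W$,
$$H(W)\le L(W),\qquad U(W)\le\mu L(W),\qquad\sum_i\kappa_i\le2\mu L(W).$$
In addition, $g_i(0,0)=0$ and
$$|g_i(z,a)-g_i(z',a')|\le\operatorname{range}(z-z')+\kappa_i|a-a'|.\tag{5}$$

*Proof.* Choosing $\pi$ to be a point mass on a class of largest score gives $L\ge H$, and hence $U\le\mu L$. Choosing $\pi=u$ gives $L\ge H-U+\frac12\sum_i\kappa_i$. So $\frac12\sum_i\kappa_i\le L+(\mu-1)H\le\mu L$. Inequality (5) holds for the expression inside the supremum, for each $\pi$ and $k$. It is preserved by suprema and averages. ∎

**Theorem 10 (Softmax-Like Loss – Relative Error Coreset).** Let $\ell$ be softmax-like, and suppose that for all $i$,
$$p_i\ge c\,\mu K\max(\tau_i,1/n)\cdot\frac{\ln^3(Kdm)+\ln(1/\delta)}{\epsilon^2}.$$
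Then sampling according to $p$ gives an $\epsilon$-coreset with probability at least $1-\delta$. If $p$ is proportional to a constant-factor approximation of $\max(\tau_i,1/n)$, one can take
$$m=O\Big(\frac{\mu Kd}{\epsilon^2}\Big(\ln^3\frac{\mu Kd}{\epsilon}+\ln\frac1\delta\Big)\Big).$$

*Proof.* The case $\kappa=0$ is Corollary 7, so let $\kappa>0$. Center the rows of $W$, which does not change any $L_i$. Put $V=W/L(W)$ and $a=1/L(W)$, so that the loss profile is $f_i=g_i(Vx_i,a)$. By (2) and Lemma 9,
$$V\in2K\mu\mathcal B,\qquad0\le\kappa a\le2\mu/n.$$
Let $\sigma_i=4K\mu\tau_i+2\mu/n$. Comparing with $g_i(0,0)$ in (5), and using Theorem 6, gives $f_i\le\sigma_i$.

Given $S$ and $t$, split the matrices $V$ as in Theorem 6, and split $[0,2\mu/n]$ into $\lceil1/t\rceil\le e^{1/t}$ equal intervals. If $V,V'$ lie in one part and $\kappa a,\kappa a'$ lie in one interval, then (5) gives $|f_i-f_i'|\le t\sigma_i$ for $i\in S$. So the profiles have linear entropy with envelope $\sigma$ and rate $O(\ln(Kdm))$, and Theorem 5 applies. The bound on $m$ follows from $\sum_i\max(\tau_i,1/n)\le d+1$. ∎

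### 4.1 Label Smoothing and Active Learning

Label smoothing at rate $\alpha$ replaces each label $y$ by $(1-\alpha)y+\alpha u$.

**Corollary 11.**

(a) With label smoothing at rate $\alpha\in(0,1]$, every dataset has an $\epsilon$-coreset of size $\tilde O(Kd/(\alpha\epsilon^2))$ for any softmax-like loss.

(b) Given $X$ and a bound $\mu$ on the complexity, $\tilde O(\mu Kd/\epsilon^2)$ non-adaptive label queries suffice to find, with probability $0.99$, a classifier whose cross-entropy is at most $(1+\epsilon)\inf_WL(W)$.

*Proof.* After smoothing, the $i$th term of $H$ is at least $\alpha(\max z_i-\bar z_i)$. So $\mu\le1/\alpha$, which gives (a). For (b), query the labels of a sample from Theorem 10 with accuracy $\epsilon/10$. Then minimize the sampled loss to within a factor $1+\epsilon/10$. ∎

## 5 Extension to Structured Prediction

Now example $i$ has a finite output set $\mathcal Y_i$, possibly of exponential size. Its score vector $z_i\in\mathbb R^{\mathcal Y_i}$ is a linear function of a parameter $\theta\in\mathbb R^D$. Definitions 1 and 8 and Lemma 9 apply with $\theta$ in place of $W$. We write $\rho_i=\kappa_i/\sum_j\kappa_j$, with $\rho_i=0$ if all scales vanish. As in Theorem 10, the scalar $a=1/L(\theta)$ contributes $2\mu\rho_i$ to the envelope and $1$ to the rate.

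### 5.1 Sequence Labeling

Example $i$ is a sequence of tokens $x_{i1},\dots,x_{iT_i}\in\mathbb R^d$, with $T_i\le T$. The parameters are $W\in\mathbb R^{K\times d}$ and a transition matrix $A\in\mathbb R^{K\times K}$. An output $(k_1,\dots,k_{T_i})$ has score
$$\sum_j\langle w_{k_j},x_{ij}\rangle+\sum_{j<T_i}A_{k_jk_{j+1}}.$$
Cross-entropy gives the linear-chain conditional random field. Letting $\psi_i$ be the expected Hamming distance to the label gives the structured SVM, with $\kappa_i=T_i$.

Let $\tilde X$ have one row $\tilde x_{ij}=(x_{ij},\mathbf 1[j<T_i],\mathbf 1[j>1])$ for each token, and let $\tau_{ij}$ be its Lewis weights. Let $E=\sum_i(T_i-1)$, which we assume is positive. The weights
$$s_i=K\sum_j\tau_{ij}+K^2\,\frac{T_i-1}{E}+\rho_i$$
sum to $O(Kd+K^2)$.

**Theorem 12 (Sequence Labeling – Relative Error Coreset).** If $p_i\ge c\,\mu s_i(\ln^3(KdTm)+\ln(1/\delta))/\epsilon^2$ for all $i$, then sampling according to $p$ gives an $\epsilon$-coreset with probability at least $1-\delta$. In particular, $\tilde O(\mu(Kd+K^2)/\epsilon^2)$ sequences suffice.

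*Proof.* Write $A_{kl}=B_{kl}+a_k+b_l$, where every row and column of $B$ sums to zero. Let $v_k$ be the vector $(w_k,a_k,b_k)$ minus its average over $k$. Up to a constant that does not depend on the output, the score is
$$\sum_j\langle v_{k_j},\tilde x_{ij}\rangle+\sum_{j<T_i}B_{k_jk_{j+1}}.\tag{6}$$
This has mean zero over uniform outputs. So the $i$th term $U_i$ of $U$ is the maximum of (6).

Fix $i$. Put $\lambda_j=\frac1K\sum_k|\langle v_k,\tilde x_{ij}\rangle|$ and $\beta=K^{-2}\sum_{k,l}|B_{kl}|$. Let $J$ be either the odd or the even positions, and draw the labels outside $J$ uniformly and independently. Their token terms in (6) have mean zero. The remaining terms equal $\sum_{j\in J}G_j(k_j)$, where
$$G_j(k)=\langle v_k,\tilde x_{ij}\rangle+B_{k_{j-1}k}+B_{kk_{j+1}},$$
and missing neighbors are omitted.

Each $G_j$ has mean zero over $k$, so $\max_kG_j(k)\ge\frac12\mathbb E_k|G_j(k)|$. Now take expectations over the neighbors as well. Jensen's inequality over both neighbors gives $\mathbb E|G_j|\ge\lambda_j$. For $j<T_i$, Jensen's inequality over the left neighbor and the triangle inequality give $\mathbb E|G_j|\ge\beta-\lambda_j$. Hence
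$$\mathbb E|G_j|\ge\tfrac13\big(\lambda_j+\beta\,\mathbf 1[j<T_i]\big).$$
The labels in $J$ can be maximized separately. Averaging over the two choices of $J$ gives $U_i\ge\frac1{12}\big(\sum_j\lambda_j+(T_i-1)\beta\big)$.

Sum over $i$ and divide the parameters by $L(\theta)$. By Lemma 9, the normalized parameters satisfy
$$\sum_k\|\tilde Xv_k\|_1\le12K\mu,\qquad\sum_{k,l}|B_{kl}|\le12K^2\mu/E.$$
Apply Theorem 6 to $\tilde X$, using the at most $mT$ tokens of the sequences in $S$. Apply it again to the entries of $B$, viewed as $K^2$ classes for the $1\times1$ data matrix $(1)$. Take the common refinement of the two covers.

Within one part, the score vectors of a sequence $i\in S$ differ by at most $12t\mu(s_i-\rho_i)$ in $\ell_\infty$. Every score vector of sequence $i$ has $\ell_\infty$ norm at most $12\mu(s_i-\rho_i)$. By (5), the profiles have linear entropy with envelope $24\mu s_i$ and rate $O(\ln(KdTm))$. Apply Theorem 5. ∎

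### 5.2 Arbitrary Output Spaces

For general score maps, we compare the true labels with the worst labels. Let $N_i(\theta)=\operatorname{range}(z_i)$, which is a seminorm, and let $N=\sum_iN_i$. Let $\nu\ge1$ be the least number with $N\le\nu H$ everywhere. Then $\mu\le\nu$.

After passing to the quotient by its kernel, $N$ is a norm. Following [JLLS23], let $G$ have density proportional to $e^{-N}$, and put $\gamma_i=\mathbb E N_i(G)$. Since $N(G)$ is Gamma distributed with mean equal to the dimension, $\sum_i\gamma_i\le D$. These weights do not depend on the labels. We do not analyze the time needed to compute them.

**Theorem 13 (Arbitrary Outputs – Relative Error Coreset).** If $p_i\ge c\,\nu(\gamma_i+\rho_i)(\ln^3m+\ln(1/\delta))/\epsilon^2$ for all $i$, then sampling according to $p$ gives an $\epsilon$-coreset with probability at least $1-\delta$. In particular, $\tilde O(\nu D/\epsilon^2)$ examples suffice, whatever the sizes of the output sets.

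*Proof.* Translating $G$ by $\theta$ changes its density by a factor of at most $e^{N(\theta)}$. So for $N(\theta)\le1$,
$$N_i(\theta)\le\mathbb EN_i(G+\theta)+\mathbb EN_i(G)\le4\gamma_i.$$
Given $S$, let $\|\theta\|_S=\max_{i\in S}N_i(\theta)/\gamma_i$, omitting any $N_i$ that vanishes identically. Borell's lemma for seminorms of log-concave vectors [Bor74] gives $\Pr[N_i(G)>c\lambda\gamma_i]\le e^{-\lambda}$ for $\lambda\ge1$. So for some $R=O(\ln m)$, the set $Q=\{\theta:\|\theta\|_S\le R\}$ has probability at least $1/2$.

Suppose $\theta^1,\dots,\theta^J$ lie in the unit ball of $N$ and have pairwise distances greater than $t/2$ in $\|\cdot\|_S$. The sets $(4R/t)\theta^j+Q$ are disjoint, and each has probability at least $\frac12e^{-4R/t}$. Thus $J\le2e^{4R/t}$. A maximal such family splits the unit ball into $e^{O(\ln m)/t}$ parts of diameter at most $t$.

Finally, $N(\theta/L(\theta))\le\nu$ by Lemma 9. By (5), the profiles have linear entropy with envelope $4\nu\gamma_i+2\nu\rho_i$ and rate $O(\ln m)$. Apply Theorem 5. ∎

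Theorem 13 does not imply Theorem 10. In a multiclass model with an intercept, lowering the score of the rarest class by one gives $N=n$ and $H\le n/K$. So $\nu\ge K$, even when $\mu=1$.

Theorem 13 is nearly tight, by Theorem 14 with $K=2$, where $\nu=2\mu$. Nor can $\nu$ be replaced by $\mu$ for general score maps. In that two-class instance, replace class $0$ by $2\mu-1$ outputs with identical scores, and spread its labels evenly among them. The perceptron loss is unchanged, but the labels become uniform and the complexity becomes $1$.

## Appendix A: Lower Bounds for Coresets and Data Structures

We show that Theorem 10 cannot be improved by more than logarithmic factors, even by a method that reads every label and stores an arbitrary summary.

**Theorem 14 (Multiclass Classification – Space Lower Bound).** Let $\mu\ge1$ and $K\ge2$ be integers, let $\epsilon\le c$, and let $d\ge C\ln(\mu K/\epsilon)$. Fix a softmax-like loss and put
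$$n_*=\frac{\mu Kd}{\epsilon^2\ln^4(1/\epsilon)\ln(\mu K/\epsilon)}.$$
Among datasets with hard labels and complexity at most $\mu$:

(a) There is one for which every $\epsilon$-coreset contains $\Omega(n_*)$ distinct feature vectors.

(b) Any data structure that, with probability $2/3$, approximates $L(W)$ to relative error $\epsilon$ for all $W$ simultaneously needs $\Omega(n_*)$ bits in the worst case.

**Construction.** Let $r\ge0$ be the largest integer with
$$3120\,\epsilon\,2^{r/2}(r+1)^2<1.\tag{7}$$
Then $r=O(\ln(1/\epsilon))$ and $2^r=\Omega(\epsilon^{-2}/\ln^4(1/\epsilon))$. Choose $16\mu K$ unit vectors $s_g$ in dimension $O(\ln(\mu K))$, with pairwise inner products in $[-\frac12,\frac12]$. Normalized random sign vectors have this property with positive probability.

A *block* consists of the points $(1,s_g,a)$ for all $g$ and all $a\in\{0,1\}^r$. Its points with a common $g$ form a *group*. Place as many blocks as possible on disjoint sets of coordinates of $\mathbb R^d$. The resulting set $P$ has $|P|=\Omega(n_*)$.

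Number the classes $0,\dots,K-1$. For $Q\subseteq P$, the dataset $\mathcal D_Q$ contains each $x\in Q$ once with every label, and a further $(\mu-1)K$ times with label $0$. Its perceptron loss, divided by $\mu K$, is
$$H_Q(W)=\sum_{x\in Q}\Big(\max(Wx)-\big(1-\tfrac1\mu\big)(Wx)_0-\tfrac1\mu\overline{Wx}\Big).$$
This is label smoothing at rate $1/\mu$, so $\mathcal D_Q$ has complexity at most $\mu$.

**Lemma 15.** Let $e\in\mathbb R^P$ have $|e_x|\ge1$ for at least a quarter of the points. Let $\Phi(W)$ be the sum of $\sum_xe_x\max(Wx)$ and any linear function of $W$. Then $|\Phi(W)|>2\epsilon H_P(W)$ for some $W$.

*Proof of Theorem 14.* For a softmax-like loss, $\ell(\lambda z,k)/\lambda\to\max z-z_k$ as $\lambda\to\infty$. So an $\epsilon$-coreset for $\ell$ is also one for the perceptron loss.

Suppose a coreset for $\mathcal D_P$ misses at least half of $P$. Its error in the perceptron loss, divided by $\mu K$, has the form $\Phi$, with $e_x=-1$ at every missing point. This contradicts Lemma 15 and proves (a).

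For (b), the Gilbert–Varshamov bound gives $2^{\Omega(|P|)}$ subsets of $P$ with pairwise symmetric differences at least $|P|/4$. Fix the randomness of the data structure so that it succeeds on at least two thirds of them. If two of these sets $Q,Q'$ had the same summary, the same limit would give
$$|H_Q-H_{Q'}|\le\epsilon(H_Q+H_{Q'})\le2\epsilon H_P$$
everywhere. This contradicts Lemma 15 with $e=\mathbf 1_Q-\mathbf 1_{Q'}$. So there are $2^{\Omega(|P|)}$ distinct summaries. ∎

*Proof of Lemma 15.* Call $x$ marked if $|e_x|\ge1$. Choose a block in which at least a quarter of the points are marked. At least an eighth of its groups, and so at least $2K$ groups, have at least an eighth of their points marked.

Fix such a group, and view its entries as a vector $(e_a)$ indexed by $\{0,1\}^r$. Let $\operatorname{dist}$ be Hamming distance and $\mathrm i=\sqrt{-1}$. The matrix $(\mathrm i^{\operatorname{dist}(a,b)})_{a,b}$ is the $r$th tensor power of $\begin{pmatrix}1&\mathrm i\\ \mathrm i&1\end{pmatrix}$, so it is $2^{r/2}$ times a unitary matrix. Hence some $b$ satisfies
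$$\Big|\sum_ae_a\,\mathrm i^{\operatorname{dist}(a,b)}\Big|\ge\Big(\sum_ae_a^2\Big)^{1/2}\ge\frac{2^{r/2}}3.$$
It follows that for some $j\in\{0,\dots,r\}$,
$$\Big|\sum_{a:\operatorname{dist}(a,b)=j}e_a\Big|\ge\frac{2^{r/2}}{3(r+1)}.\tag{8}$$

Choose groups $g_1,\dots,g_{K-1}$ whose sums in (8) have the same sign, with corresponding pairs $(b_k,j_k)$. For $\lambda\in\{-1,0,1\}$, let $W_\lambda$ give score zero to class $0$, and score zero to all classes outside the block. Inside the block, it gives class $k\ge1$ the score
$$\operatorname{dist}(a,b_k)-j_k+\lambda-2(r+1)\big(1-\langle s_g,s_{g_k}\rangle\big).$$
This is linear in $(1,s_g,a)$. It is always at least $-4(r+1)$, and it is at most zero if $g\ne g_k$. So the largest score is $(\operatorname{dist}(a,b_k)-j_k+\lambda)_+$ on group $g_k$, and zero at all points outside the chosen groups. Consequently,
$$H_P(W_\lambda)\le K2^r(r+1)+16\mu K2^r\cdot\frac{4(r+1)}{\mu}=65K2^r(r+1).$$

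For an integer $v$, we have $(v+1)_+-2v_++(v-1)_+=\mathbf 1[v=0]$. Also $W_1-2W_0+W_{-1}=0$, so the linear part of $\Phi$ cancels in $\Phi(W_1)-2\Phi(W_0)+\Phi(W_{-1})$. This expression is therefore the total of the $K-1$ sums in (8). So for some $\lambda$,
$$|\Phi(W_\lambda)|\ge\frac{(K-1)2^{r/2}}{12(r+1)}\ge\frac{K2^{r/2}}{24(r+1)}>2\epsilon H_P(W_\lambda),$$
where the last step is (7). ∎

Since part (a) counts distinct feature vectors, it also shows that Corollary 11(a) is nearly tight when $1/\alpha$ is an integer.

## Appendix B: Lower Bounds for Active Learning

Finding one good classifier might be easier than approximating the loss of all of them. For label queries, we show that it is not.

**Theorem 16 (Cross-Entropy – Label Lower Bound).** Let $K=2^r\ge2$, let $\mu\ge8$ be an integer, and put $\Lambda=r(2+\ln\mu)$. Suppose that $\epsilon\le1/(40\Lambda)$ and $d\ge C\Lambda^3$. Consider an algorithm that sees $X$ and adaptively queries at most $m$ hard labels. Suppose that on every dataset of complexity at most $\mu$, it outputs with probability $2/3$ a classifier whose cross-entropy is at most $(1+\epsilon)\inf_WL(W)$. Then
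$$m=\Omega\Big(\frac{\mu Kd}{\epsilon^2\Lambda^5}\Big).$$

*Proof.* Let $\alpha=2/\mu\le1/4$. Choose a rational $\gamma\in[10\epsilon\Lambda,20\epsilon\Lambda]$, so that $\gamma\le1/2$, and an integer $M\ge20\ln K/(\alpha\gamma)$. Identify the classes with $\{-1,1\}^r$.

**One Block.** A block uses $r+1$ coordinates and hides signs $\zeta_s\in\{-1,1\}$, with $\zeta_{-s}=-\zeta_s$. For each class $s$ it contains the following weighted points.

- An *anchor* $(s,0)$ of weight $1/K$, with label $s$ smoothed at rate $\alpha$.
- For $b=\pm1$, a *probe* $M\cdot(s,b)$ of weight $1/(2KM)$, with label $s$ smoothed at rate $\alpha(1+\gamma b\zeta_s)$.

All rates are at least $1/\mu$, so the complexity is at most $\mu$. Write row $k$ of the classifier as $(w_k,v_k)\in\mathbb R^r\times\mathbb R$. Let $F_\zeta$ be the loss of the block, and let $F_0$ be the loss when $\gamma$ is replaced by $0$.

The loss of label $s$ smoothed at rate $\alpha'$ is $\ell(z,s)+\alpha'(z_s-\bar z)$. Since $\sum_s\zeta_s=0$, it follows that
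$$F_\zeta(W)=F_0(W)+\alpha\gamma\,\mathbb E_s[\zeta_sv_s],\tag{9}$$
where $s$ is uniform. A probe has loss at least $\frac\alpha2(\max z-\bar z)$. Jensen's inequality over $s$ then gives
$$F_\zeta(W)\ge\frac\alpha2\,\mathbb E_b\max_k\big[b(v_k-\bar v)\big]\ge\frac\alpha4\max_k|v_k-\bar v|.\tag{10}$$

**The Optimum.** The function $F_0$ is convex. It is invariant under $v\mapsto-v$, and under $(w_k,v_k)\mapsto(R^{-1}w_{Rk},v_{Rk})$ for every signed permutation matrix $R$. By averaging, its infimum $F_0^*$ equals its infimum over the fixed points of these maps.

A fixed point has $v=0$ and $w_{Rk}=Rw_k$ for all $R$ and $k$. Considering the permutations that fix the all-ones class shows that $w_k=tk/2$ for some $t\in\mathbb R$. At such a point,
$$F_0=r\Big(\ln(1+e^{-t})+\frac1M\ln(1+e^{-Mt})+\alpha t\Big).$$
Taking $t=\ln(1/\alpha)$ shows that $F_0^*\le\alpha\Lambda$. The derivative in $t$ is negative for $t\le1$, because $\alpha<1/(1+e)$. So the minimizer has $t^*\ge1$.

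Keep $w_k=t^*k/2$ and set $v_k=-\zeta_k/4$. This does not affect the anchors, or the smoothing terms of $F_0$ after averaging over $b$. At each probe, class $s$ still has the largest score, so $\ell(z,s)\le\ln K$. Hence $F_0$ increases by at most $(\ln K)/M\le\alpha\gamma/20$. By (9), the infimum $F_\zeta^*$ of $F_\zeta$ satisfies
$$F_\zeta^*\le F_0^*-\alpha\gamma/5.\tag{11}$$

**Recovering the Signs.** Given any $W$, define $\hat\zeta_s=-(v_s-\bar v)/(8\Lambda)$ if $\max_k|v_k-\bar v|\le8\Lambda$, and $\hat\zeta=0$ otherwise. Thus $|\hat\zeta_s|\le1$. With $\eta=F_\zeta(W)-F_\zeta^*$, we claim that
$$8\Lambda\,\mathbb E_s[\zeta_s\hat\zeta_s]\ge\frac15-\frac{\eta}{\alpha\gamma}.\tag{12}$$
In the first case, this follows from (9), (11) and $F_0(W)\ge F_0^*$. In the second case, (10) gives $F_\zeta(W)>2\alpha\Lambda$. Then $\eta>\alpha\Lambda$, so the right side of (12) is negative.

**Many Blocks.** Place $B=\lfloor d/(r+1)\rfloor$ blocks on disjoint coordinates, and choose their $n_0=BK/2$ free signs uniformly and independently. The loss is a sum over blocks with disjoint parameters. So for a successful output, the average of $\eta$ over the blocks is at most $\epsilon\alpha\Lambda\le\alpha\gamma/10$. By (12), success implies the event
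$$\mathcal E:\quad\text{the average of }\zeta_s\hat\zeta_s\text{ over all blocks and classes is at least }1/(80\Lambda).$$

To obtain an unweighted dataset with hard labels, replicate each point in proportion to its weight. Assign labels to its copies in exactly the prescribed proportions, in uniformly random order. The matrix $X$ does not depend on the signs. As the number of copies grows, the answers to $m$ distinct queries converge in total variation to independent draws from the smoothed labels. So with independent draws, $\mathcal E$ has probability at least $0.6$.

Let $\mathbb P$ be the joint law of the signs and the transcript under independent draws. Let $\mathbb Q$ be their law when the answers are generated with $\gamma=0$. Each answer is a function of a coin that decides whether to smooth and an independent uniform class. The coin's bias differs from $\alpha$ by at most $\alpha\gamma$. The chain rule therefore gives
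$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le m\cdot\frac{\alpha^2\gamma^2}{\alpha(1-\alpha)}\le2m\alpha\gamma^2.$$
Under $\mathbb Q$, the output is independent of the signs. Hoeffding's inequality over the $n_0$ free signs gives $\mathbb Q(\mathcal E)\le\exp(-n_0/(12800\Lambda^2))$. By data processing,
$$2m\alpha\gamma^2\ge0.6\cdot\frac{n_0}{12800\Lambda^2}-\ln2.$$
Finally, $n_0=\Omega(Kd/\Lambda)$, and $d\ge C\Lambda^3$ makes the right side $\Omega(Kd/\Lambda^3)$. Substituting $\alpha=2/\mu$ and $\gamma\le20\epsilon\Lambda$ proves the theorem. ∎
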